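\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{thmref}{Theorem}
\renewcommand{\thethmref}{\Alph{thmref}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pav}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Worst-Case Excess Loss of\\ Singular Value Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the reconstruction of an arbitrary $m\times n$ matrix observed in
Gaussian noise, and ask how much can be lost by thresholding its singular values
instead of using the best orthogonally invariant scheme for that matrix. For
optimally tuned soft thresholding we find the sharp answer. As the dimensions
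grow, the supremum of the ratio of the two risks over all signal matrices is
$2+2\sqrt{mn}/(m+n)+o(1)$, which is $3+o(1)$ for square matrices. Nothing is
assumed about the rank, norm or spectrum of the signal. For hard thresholding the
ratio is asymptotically at most $4.4$. Here the worst signals do not have fixed
rank: the identity matrix gives $2.346\ldots$, whereas square signals of fixed
rank give at most $9/5$.
\end{abstract}

\section{Introduction}

Noisy data matrices are routinely cleaned by thresholding their singular values.
The usual justification is that the signal has low rank, but thresholding is
also applied when the rank is large or the spectrum decays slowly. In this paper
we ask what this practice can cost when the signal is completely arbitrary.

Let $m\le n$ and $N=(m+n)/2$. An unknown real $m\times n$ matrix $A$ is observed as
\begin{equation}\label{eq:model}
Y=A+Z,\qquad Z=N^{-1/2}W,\qquad W_{ij}\sim\text{ i.i.d.\ standard normal}.
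\end{equation}
Our results are suprema over all $A$, so the scale of the noise is only a
convenience. The risk of a reconstruction scheme $g$ is $\E\|g(Y)-A\|_F^2$. The
scheme is orthogonally invariant if $g(UYV')=Ug(Y)V'$ for all orthogonal $U$ and
$V$. \citet{SN} showed that such schemes keep the singular vectors of
$Y=\sum_j d_ju_jv_j'$ and change only its singular values. The smallest risk that
any of them can have at $A$ is
\[
R_*(A)=\inf\big\{\E\|g(Y)-A\|_F^2:\ g\text{ orthogonally invariant}\big\}.
\]
The minimizing scheme may depend on $A$, and each of its coefficients may depend
on all of $d_1,\dots,d_m$.

\subsection{The Excess Loss of Thresholding}

For $0\le\lambda\le\infty$, soft and hard thresholding are the schemes
\[
g^S_\lambda(Y)=\sum_j(d_j-\lambda)_+u_jv_j',\qquad
g^H_\lambda(Y)=\sum_jd_j1(d_j\ge\lambda)\,u_jv_j'.
\]
Their risks under oracle tuning are
\[
R_S(A)=\E\inf_\lambda\|g^S_\lambda(Y)-A\|_F^2,\qquad
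R_H(A)=\E\inf_\lambda\|g^H_\lambda(Y)-A\|_F^2 .
\]
\citet{SN} compared these two oracles with an orthogonally invariant oracle on
3,680 square signals of various ranks and spectra. They reported average relative
excess losses of about 68\% and 18\%. Their experiment raises a question:
\emph{how large can the ratios $R_S(A)/R_*(A)$ and $R_H(A)/R_*(A)$ be?}

It is not obvious that they are bounded. For a vector of normal means, with
permutations and sign changes in place of rotations, they are not. If every mean
is $\pm a$ and $a\to\infty$, the risk of the best invariant rule tends to zero,
and that of thresholding does not.

Earlier work bears on the question in several ways. For signals of fixed rank,
the limits of all three risks can be computed \citep{SN,Nad,GD14,GD17}. When the
spectrum of $A$ has a limiting distribution, the best invariant scheme has been
described by \citet{BABP}, \citet{Tro} and \citet{PM}. The oracle inequalities of
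\citet{BSW} and \citet{KLT} hold for every signal, but they compare thresholding
with a penalized approximation error rather than with $R_*(A)$.

The closest result is Theorem~9 of \citet{DG}. It states that the worst risk of
soft thresholding over matrices of a given rank fraction is asymptotically at
most $2+2\sqrt c/(1+c)$ times the minimax risk over that class, where $c=\lim m/n$.
This compares two worst cases, and the worst case for soft thresholding is an
infinitely strong signal. It does not compare the risks at a given signal, where
$R_*(A)$ may be far below the minimax risk. Universal constants of this kind have
a long history for linear estimators; see \citet{DLM}.

\subsection{Outline}

We show that the constant of Donoho and Gavish holds separately at every signal,
and that it cannot be improved:
\[
\sup_{A\ne0}\frac{R_S(A)}{R_*(A)}=2+\frac{2\sqrt{mn}}{m+n}+o(1)
\qquad\text{as }m\to\infty .
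\]
In particular, the relative excess risk of soft thresholding is asymptotically at
most 200\%. For hard thresholding we prove the upper bound $4.4$ and, for square
matrices, the lower bound $2.346\ldots$; the exact constant remains open.

Our benchmark is the best invariant \emph{scheme}. The simulations of \citet{SN}
use the projection of $A$ on the span of the matrices $u_jv_j'$, which is chosen
after the noise is seen. The two have the same limiting risk at fixed rank, but
we do not compare them in general.

In Section~\ref{sec:best} we express $R_*(A)$ as a sum of nonnegative terms
indexed by pairs of singular values. In Section~\ref{sec:finite} we bound the
excess risk of soft thresholding by parts of this sum. These finite sample
arguments need no formula for the best scheme, only the monotonicity of its
coefficients. Sections~\ref{sec:soft} and~\ref{sec:hard} contain the main
theorems. Two supporting proofs are deferred to the Appendix.

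\section{The Best Orthogonally Invariant Scheme}\label{sec:best}

Let $\mathbf A=\mathbf UA\mathbf V'$, where $\mathbf U$ and $\mathbf V$ are Haar
orthogonal matrices, independent of each other and of $W$. Replacing $A$ by
$\mathbf A$ in \eqref{eq:model} does not change $R_S$, $R_H$, or the risk of an
invariant scheme. We make this replacement and set $\delta(Y)=\E[\mathbf A\mid Y]$.
The scheme $\delta$ is invariant, so by Corollary~7 of \citet{SN},
\[
\delta(Y)=\sum_j\xi_ju_jv_j',\qquad \xi_j=\xi_j(d_1,\dots,d_m).
\]
Almost surely $d_1>\dots>d_m>0$. Put $w_j=d_j-\xi_j$. The next proposition
collects standard facts about posterior means \citep[cf.][]{Brown}.

\begin{prop}\label{prop:bayes}
The functions $\xi_j$ are smooth and bounded, with bounded derivatives.
\begin{enumerate}
\item[(a)] $\xi_1\ge\dots\ge\xi_m\ge0$ and $\partial\xi_j/\partial d_j\ge0$.
Moreover $\xi_j=0$ when $d_j=0$.
\item[(b)] An invariant scheme with coefficients $\eta_j$ has risk
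$R_*(A)+\E\sum_j(\xi_j-\eta_j)^2$.
\item[(c)] $\sum_jw_ju_jv_j'=\E[Z\mid Y]$, and
$R_*(A)=\E\sum_j\xi_jw_j=\E\|Z\|_F^2-\E\sum_jw_j^2$.
\end{enumerate}
\end{prop}

\begin{proof}
The Jacobian of $\delta$ is $N\operatorname{Cov}(\mathbf A\mid Y)$, which is
bounded and positive semidefinite. Hence $\partial\xi_j/\partial d_j\ge0$, and
$\operatorname{tr}[(\delta(Y)-\delta(\tilde Y))'(Y-\tilde Y)]\ge0$ for all
$Y,\tilde Y$. Take $Y$ diagonal, and obtain $\tilde Y$ by exchanging two diagonal
entries or changing the sign of one. Together with invariance, this gives (a).
Part (b) is the orthogonality property of conditional expectation. For (c), note
that $\delta-\mathbf A=Z-\E[Z\mid Y]$ and $\E\operatorname{tr}(Z'\mathbf A)=0$.
\end{proof}

A small device lets us treat all aspect ratios together. Define
\[
\gamma=\frac{2\sqrt{mn}}{m+n},\qquad z=\frac{n-m}{n+m},\qquad
\lambda_+=\frac{\sqrt m+\sqrt n}{\sqrt N},
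\]
so that $\gamma^2+z^2=1$ and $\lambda_+^2=2+2\gamma$. Give each index
$j=1,\dots,m$ the weight $\omega_j=1/N$, and add a dummy index $0$ of weight
$\omega_0=z$, with $d_0=\xi_0=w_0=0$. The weights sum to one. Write
\[
\av f=\sum_{j=0}^m\omega_jf_j,\qquad
\pav f=\sum_{i\ne j}\omega_i\omega_jf_{ij}.
\]
For functions $h_j$ of the singular values, with $h_0=0$, let
$(\partial h)_j=\partial h_j/\partial d_j$ and
\begin{equation}\label{eq:D}
(Dh)_{ij}=\frac{d_ih_i-d_jh_j}{d_i^2-d_j^2}
=\frac12\Big(\frac{h_i-h_j}{d_i-d_j}+\frac{h_i+h_j}{d_i+d_j}\Big).
\end{equation}
The following identity is due to \citet{Stein}; see also \citet{CST}.

\begin{prop}\label{prop:stein}
Suppose that the $h_j$ are locally Lipschitz on $\{d_1\ge\dots\ge d_m\ge0\}$, that
they and their derivatives grow at most polynomially, and that $h_m=0$ when
$d_m=0$. Then
\[
\E\av{hw}=\E\pav{Dh}+N^{-1}\E\av{\partial h}.
\]
\end{prop}

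\begin{proof}
If $f$ is the density of $Y$, then $\delta=Y+N^{-1}\nabla\log f$. The density of
the singular values is proportional to
$f(\operatorname{diag}d)\prod_jd_j^{n-m}\prod_{i<j}(d_i^2-d_j^2)$. Its logarithmic
derivative in $d_j$ is
\[
-Nw_j+\frac{n-m}{d_j}+\sum_{i\ne0,j}\frac{2d_j}{d_j^2-d_i^2}.
\]
Multiply by $h_j/N^2$, integrate by parts, and sum over $j$. The boundary terms
vanish.
\end{proof}

Let $L=R_*(A)/N$ and $k=D\xi$. By the two propositions,
\begin{equation}\label{eq:L}
L=\gamma^2-\E\av{w^2}=\E\av{\xi w}=\E\pav k+N^{-1}\E\av{\partial\xi}.
\end{equation}
Every term in the last expression is nonnegative. Indeed, for $d_i>d_j$,
\begin{equation}\label{eq:k}
k_{ij}=\frac{\xi_j}{d_i+d_j}+\frac{d_i(\xi_i-\xi_j)}{d_i^2-d_j^2}
\ \ge\ \max\Big\{\frac{\xi_j}{d_i+d_j},\ \frac{\xi_i-\xi_j/2}{d_i}\Big\}.
\end{equation}

Given a level $\tau>0$, split the indices into a top set $T=\{j:\xi_j>\tau\}$ and
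a bottom set $B=\{j:\xi_j\le\tau\}$. Accordingly write $L=L_T+L_X+L_B$. Here $L_T$
is the contribution to the last expression in \eqref{eq:L} of pairs inside $T$,
and $L_X$ is that of pairs with one index in each set. The remainder $L_B$ consists
of the pairs inside $B$ and the derivative term. We will use the inequalities
\begin{equation}\label{eq:three}
\E\av w\ge\E\pav{(d_i+d_j)^{-1}},\qquad
\E\av{w1_T}\ge0,\qquad
\E\av{\xi w1_B}\le L_B .
\end{equation}
To prove them, let $\chi_\eps(x)=\min\{1,(x-\tau)_+/\eps\}$, and apply
Proposition~\ref{prop:stein} to $h=\min\{1,d/\eps\}$, $h=\chi_\eps(\xi)$ and
$h=\xi\chi_\eps(\xi)$. In each case $Dh\ge0$ and $\partial h\ge0$, so Fatou's lemma
applies as $\eps\downarrow0$. In the third case the limit of $Dh$ is at least $k$
on every pair that meets $T$. Thus $\E\av{\xi w1_T}\ge L_T+L_X$, which we subtract
from \eqref{eq:L}.

\section{Finite Sample Bounds}\label{sec:finite}

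We first show that a small value of $L$ forces most of the coefficients $\xi_j$ to
be small. Let $\phi(x)=\min\{1,x/\tau\}$. For a probability distribution $\nu$ on
$[0,\infty]$ define
\begin{align*}
p&=\nu([0,\tau]), & b&=\int_{[0,\tau]}x\,d\nu(x),\\
Q&=\int\phi^2\,d\nu, & G&=\iint\max\{\phi(x),\phi(y)\}\,d\nu(x)\,d\nu(y).
\end{align*}
In this section $\nu$ is the random distribution that puts mass $\omega_j$ at
$\xi_j$, which we denote by $\nu_Y$. We write $\phi_j=\phi(\xi_j)$.

With $\kappa=32/27$ we have
\begin{equation}\label{eq:max}
\max\{x,y\}\ge x^2+y^2-\kappa x^2y^2,\qquad x,y\in[0,1].
\end{equation}
For $y\le x$ the right side is affine in $y^2$, so it suffices to check $y=0$ and
$y=x$. The latter case reads $2x-\kappa x^3\le1$, and the left side has its maximum
$1$ at $x=3/4$. Also, $1-\max\{\phi(x),\phi(y)\}\le(1-\phi(x))1(y\le\tau)$. Hence
\begin{equation}\label{eq:facts}
Q\le\int\phi\,d\nu\le G,\qquad G\ge2Q-\kappa Q^2,\qquad 1-G\le p\,(p-b/\tau).
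\end{equation}

\begin{prop}\label{prop:G}
For every $A$ and $\tau$,
\[
(1-1/N)^2(\E G)^2\le2L\,(\E Q+L/\tau^2).
\]
If $N\ge18$ and $\|A\|_F>1$, then $L\ge1/(14N)$.
\end{prop}

\begin{proof}
Let $h_j=\phi_j^2/\xi_j=\min\{\xi_j/\tau^2,1/\xi_j\}$. This is a
$\tau^{-2}$-Lipschitz function of $\xi_j$ that vanishes at zero. So
$Dh\le k/\tau^2$ by \eqref{eq:D}, and $\partial h\le\partial\xi/\tau^2$.
Proposition~\ref{prop:stein} gives $\E\av{hw}\le L/\tau^2$. Since $d=\xi+w$,
\[
\E\pav{d_ih_i+d_jh_j}\le2\E\av{dh}\le2(\E Q+L/\tau^2).
\]
Suppose that $d_i>d_j$ and $\xi_i>0$. As $\phi(x)/x$ is nonincreasing,
$h_j\ge\xi_j\phi_i^2/\xi_i^2$. Therefore
\begin{equation}\label{eq:pair}
k_{ij}\,(d_ih_i+d_jh_j)
\ \ge\ \frac{\phi_i^2}{\xi_i^2}\cdot\frac{d_i^2\xi_i^2-d_j^2\xi_j^2}{d_i^2-d_j^2}
\ \ge\ \max\{\phi_i,\phi_j\}^2 .
\end{equation}
The outer inequality is trivial if $\xi_i=0$. Now
$\pav{\max\{\phi_i,\phi_j\}}=G-\av\phi/N\ge(1-1/N)G$, and the first claim follows
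from the Cauchy--Schwarz inequality.

For the second claim take $\tau=1$. Since $Q\le G$ and $(1-1/N)^2>8/9$, the first
claim gives $\E G\le3L$. If $NG\le1/4$, then $\sum_j\xi_j\le1/4$, and so
$\|\delta-\mathbf A\|_F\ge3/4$. By Markov's inequality
$NL\ge\frac9{16}(1-12NL)$, which implies $NL\ge1/14$.
\end{proof}

The next proposition is the central estimate. Let $\sigma_j(Z)$ denote the singular
values of $Z$, and put
\[
\Psi(\lambda)=N^{-1}\E\sum_j(\sigma_j(Z)-\lambda)_+^2 .
\]

\begin{prop}\label{prop:excess}
Take $\tau=1$. Let $\alpha,\beta\in(0,1]$, and let $\Omega$ be an event on which
\[
1-\kappa Q-2/N\ge\alpha\qquad\text{and}\qquad1-G\ge\beta^2 .
\]
Put $\rho=\PP(\Omega^c)$, and let $C\ge1$ satisfy $2\alpha C^2\ge1+C$.
\begin{enumerate}
\item[(a)] $\E\av{\xi^21_B}\le CL_B+(C+1)\rho$.
\item[(b)] For $1\le\lambda<\infty$ and $\eta_j=(d_j-\lambda)_+$,
\[
\E\av{(\xi-\eta)^2}\le\max\Big\{C,\frac{\lambda^2+2/N}{2\beta}\Big\}L
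+\Psi(\lambda)+(C+2\lambda^2+5)\sqrt\rho .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $X=\av{\xi^21_B}$, so that $Q=X+1-p$. On $\Omega$ we have
$p-\kappa X-2/N\ge\alpha$, and \eqref{eq:max} gives
\[
\pav{\max\{\phi_i,\phi_j\}1_{B\times B}}\ge X(2p-\kappa X-2/N)
\ge X(p+\alpha)\ge2X\sqrt{p\alpha}.
\]
On $B$ the function $h$ in \eqref{eq:pair} equals $\xi$. By Cauchy--Schwarz, the
square of the left side is at most $\pav{k1_{B\times B}}\cdot2p\av{d\xi1_B}$. Thus
\[
2\alpha X^2\le\pav{k1_{B\times B}}\av{d\xi1_B}\qquad\text{on }\Omega .
\]
Put $x=\E[X1_\Omega]$, and note that $\E X\le x+\rho$. By \eqref{eq:three},
$\E\av{d\xi1_B}\le\E X+L_B$. Taking square roots and expectations in the last
display, we obtain
\[
2\alpha x^2\le(L_B+\rho)(x+L_B+\rho).
\]
The condition on $C$ now gives $x\le C(L_B+\rho)$.

(b) If $\eta>\xi$,then $\eta-\xi=w-\lambda$. Hence on $B$ we may use
\begin{equation}\label{eq:onB}
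(\xi-\eta)^2\le\xi^2+(w-\lambda)_+^2 .
\end{equation}
On $T$ we add a correction whose mean is controlled by
Proposition~\ref{prop:stein}. For $d>0$ and $\xi\ge1$, with $\eta=(d-\lambda)_+$, set
\[
H(d,\xi)=\min\{1,\xi/d\}\,(\xi-\eta^2/d)_+,\qquad s=\frac{\xi}{\max\{d,1\}} .
\]
We claim that
\begin{equation}\label{eq:onT}
(\xi-\eta)^2+Hw\le\lambda^2s+(w-\lambda)_+^2 .
\end{equation}
If $\xi<\eta^2/d$, then $H=0$ and $\xi<\eta$, and the claim is clear. Otherwise
$Hw\le(\xi-\eta^2/d)w$, because $\min\{1,\xi/d\}=1$ when $w<0$. The claim then
follows from
\[
(\xi-\eta)^2+(\xi-\eta^2/d)(d-\xi)=(d-\eta)^2\,\xi/d\le\lambda^2s .
\]

The product $d\cdot H=\min\{d,\xi\}(\xi-\eta^2/d)_+$ is nondecreasing in $\xi$. Its
partial derivative in $d$ is at least $-\xi$, since $\eta^2/d$ is $1$-Lipschitz. As
$0\le H\le\xi$, with $H=\xi$ for $d<1$, we also have $\partial H/\partial d\ge-2s$.
Let $h_j=H(d_j,\xi_j)\chi_\eps(\xi_j)$. For $d_i>d_j$ these properties give
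\[
d_ih_i-d_jh_j\ge-\xi_j(d_i-d_j)\,1(j\in T).
\]
Thus $Dh\ge-k1_{T\times T}$ by \eqref{eq:k}. Similarly $\partial h\ge-2s1_T$,
because $\partial\xi\ge0$. Put $S=\av{s1_T}$. Applying Proposition~\ref{prop:stein}
and letting $\eps\downarrow0$, we find
\begin{equation}\label{eq:Hw}
\E\av{Hw1_T}\ge-L_T-(2/N)\,\E S .
\end{equation}

The function $M\mapsto\sum_j(\sigma_j(M)-\lambda)_+^2$ is the squared distance to
an operator norm ball, and is therefore convex. So
$\E\av{(w-\lambda)_+^2}\le\Psi(\lambda)$ by Proposition~\ref{prop:bayes}(c) and
Jensen's inequality. Combining this with \eqref{eq:onB}--\eqref{eq:Hw} yields
\begin{equation}\label{eq:sum}
\E\av{(\xi-\eta)^2}\le\E X+(\lambda^2+2/N)\,\E S+L_T+\Psi(\lambda).
\end{equation}

It remains to bound $\E S$. For $i\in T$ and $j\in B$, inequality \eqref{eq:k}
gives $k_{ij}\ge s_i(1-\xi_j/2)$. Hence $L_X\ge2\,\E[S(p-b/2)]$. By
\eqref{eq:facts}, $(p-b/2)^2\ge p(p-b)\ge\beta^2$ on $\Omega$. Moreover
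$s\le1+|w|$ and $\E\av{w^2}\le1$, so $\E S^2\le4$. Consequently
\[
\E S\le L_X/(2\beta)+2\sqrt\rho .
\]
Substitute this bound and (a) into \eqref{eq:sum}, and recall that
$L=L_B+L_X+L_T$.
\end{proof}

\section{The Sharp Constant for Soft Thresholding}\label{sec:soft}

We need the following classical results. Parts (a) and (b) can be found in
\citet{DS}, and part (c) is the theorem of \citet{MP} in our scaling.

\begin{thmref}\label{thm:A}
Let $\lambda_-=(\sqrt n-\sqrt m)/\sqrt N$.
\begin{enumerate}
\item[(a)] If $F$ is $K$-Lipschitz in the Frobenius norm, then
$\PP(|F(W)-\E F(W)|>t)\le2e^{-t^2/(2K^2)}$.
\item[(b)] $\lambda_-\le\E\sigma_m(Z)\le\E\sigma_1(Z)\le\lambda_+$.
\item[(c)] If $n\to\infty$ and $m/n\to c>0$, the measure with mass $1/N$ at each
$\sigma_j(Z)$ converges weakly, in probability, to the measure with density
$(\pi x)^{-1}\sqrt{(\lambda_+^2-x^2)(x^2-\lambda_-^2)}$ on $[\lambda_-,\lambda_+]$,
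where $\lambda_\pm$ take their limiting values.
\end{enumerate}
\end{thmref}

The event $\Omega$ in Proposition~\ref{prop:excess} will be supplied by the next
result, which is proved in the Appendix.

\begin{prop}\label{prop:conc}
Every sequence of problems with $n\to\infty$ has a subsequence with the following
property. There is a nonrandom distribution $\nu$ on $[0,\infty]$ such that, for
each weak neighborhood of $\nu$, the probability that $\nu_Y$ lies outside it is
exponentially small in $N$.
\end{prop}

\begin{thm}\label{thm:soft}
As $n\to\infty$, uniformly in $m\le n$ and in all nonzero $m\times n$ matrices $A$,
\[
R_S(A)\le\inf_\lambda\E\|g^S_\lambda(Y)-A\|_F^2
\le\Big(2+\frac{2\sqrt{mn}}{m+n}+o(1)\Big)R_*(A).
\]
If also $m\to\infty$, there are signals of rank one for which
\[
\frac{R_S(A)}{R_*(A)}=2+\frac{2\sqrt{mn}}{m+n}+o(1).
\]
\end{thm}

\begin{proof}
For the upper bound it suffices to show that every sequence of problems has a
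subsequence along which the bound holds.

\medskip\noindent\emph{Step 1: small signals.}
Suppose that $\|A\|_F\le1$, and take $\tau=1$. Then $\sum_j\xi_j^2\le1$, so $T$ is
empty and $Q\le1/N$. Proposition~\ref{prop:excess}(a) applies with $\alpha=1-4/N$,
$\rho=0$ and $C=1+o(1)$. By Proposition~\ref{prop:bayes}(b), the choice
$\lambda=\infty$ has risk at most $(2+o(1))R_*(A)$.

\medskip\noindent\emph{Step 2: passage to a limit.}
From now on $\|A\|_F>1$. By Proposition~\ref{prop:G}, exponentially small
quantities are then $o(L)$. Pass to a subsequence as in
Proposition~\ref{prop:conc}, along which $L\to\ell$ and $m/n$ converges. We use
$\gamma,z,\lambda_+$ also for their limits, and evaluate $p,b,Q,G$ at the limit
$\nu$. As $Q$ and $G$ are weakly continuous, Proposition~\ref{prop:G} gives
\begin{equation}\label{eq:Glim}
G^2\le2\ell\,(Q+\ell/\tau^2)\qquad\text{for every }\tau>0 .
\end{equation}
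If $0<q\le Q$, apply \eqref{eq:max} to the values of $\phi\sqrt{q/Q}$ to get
$G\sqrt{q/Q}\ge2q-\kappa q^2$. Together with \eqref{eq:Glim}, this shows that
\begin{equation}\label{eq:q}
q^2(2-\kappa q)^2\le2\ell\,(q+\ell/\tau^2)\qquad\text{whenever }0<q\le Q .
\end{equation}

The risk of $\lambda=0$, divided by $N$, is $\gamma^2$. So we are done if
$(2+\gamma)\ell>\gamma^2$. Otherwise
\[
\ell\le\gamma/3\le1/3 .
\]

\medskip\noindent\emph{Step 3: the case $\ell\le0.3$.}
Take $\tau=1$. Then $Q\le1.6\ell$. For $\ell=0$ this follows from \eqref{eq:Glim}
and $Q\le G$. For $\ell>0$ the value $q=1.6\ell$ violates the inequality in
\eqref{eq:q}, because $2.56\,(2-0.48\kappa)^2>5.2$. Now \eqref{eq:Glim} gives
$G\le2.3\ell$, and therefore
\[
1-\kappa Q\ge1-1.9\ell,\qquad1-G\ge(1-1.5\ell)^2 .
\]
Furthermore,
\[
2(1-1.9\ell)(1+2.8\ell)^2-(2+2.8\ell)=\ell\,(4.6-5.6\ell-29.792\ell^2)\ge0 .
\]
Fix a small $\eps>0$. By Proposition~\ref{prop:conc}, the hypotheses of
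Proposition~\ref{prop:excess} hold with exponentially small $\rho$ and
\[
\alpha=1-1.9\ell-\eps,\qquad\beta=1-1.5\ell-\eps,\qquad C=1+2.8\ell+O(\eps).
\]
Choose
\[
\lambda=\lambda_+(1-\ell)+\eps .
\]
Then $\lambda^2\ge2(1+3\ell)(1-\ell)^2>1$, and
\[
\frac{\lambda^2}{2\beta}=(1+\gamma)\frac{(1-\ell)^2}{1-1.5\ell}+O(\eps)
\le(1+\gamma)(1-\ell/3)+O(\eps).
\]

If $\ell=0$, then $\Psi(\lambda)$ is exponentially small by
Theorem~\ref{thm:A}(a,b). If $\ell>0$, then $\gamma>0$ and
Theorem~\ref{thm:A}(c) applies. The density there is at most
$(2/\pi)\sqrt{\lambda_+-x}$, and $\lambda_+-\lambda\le2\ell$, so
\[
\limsup\Psi(\lambda)\le\frac2\pi\int_0^{2\ell}(2\ell-u)^2\sqrt u\,du
=\frac{32}{105\pi}(2\ell)^{7/2}\le\frac{\ell^2}5 .
\]
In both cases Proposition~\ref{prop:excess}(b) gives
\[
\limsup\frac{\E\av{(\xi-\eta)^2}}L
\le\max\big\{1+2.8\ell,\ (1+\gamma)(1-\ell/3)\big\}+\frac\ell5+O(\eps).
\]
Since $3\ell\le\gamma$, this is at most $1+\gamma+O(\eps)$.
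Proposition~\ref{prop:bayes}(b) completes this case.

\medskip\noindent\emph{Step 4: the case $0.3<\ell\le\gamma/3$.}
Here $\gamma>0.9$ and $z^2<0.19$, and a small threshold is enough. Pass to a
subsequence along which $\E\av w\to t$. By \eqref{eq:three}, $t\ge0$. Take
$\lambda=t$. As $w\le d$, we have $|\xi-\eta|=|\min\{d,t\}-w|\le|t-w|$. By
\eqref{eq:L}, the risk divided by $N$ is at most
\begin{equation}\label{eq:smallthr}
L+\E\av{(t-w)^2}=\gamma^2-t^2+o(1).
\end{equation}

We bound $t$ from below. Let $\tau$ be a continuity point of $\nu$. Then
$\av{1_B}\to p$ and $\pav{1_{B\times B}}\to p^2-z^2$ in probability. By
Cauchy--Schwarz,
\[
\big(\E\pav{1_{B\times B}}\big)^2
\le\E\pav{(d_i+d_j)^{-1}}\cdot\E\big[2\av{1_B}\av{d1_B}\big].
\]
The variable $\av{d1_B}$ is bounded in $L^2$, and its mean is at most $b+t+o(1)$ by
the second inequality in \eqref{eq:three}. The first inequality in
\eqref{eq:three} then gives
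\begin{equation}\label{eq:t}
(p^2-z^2)^2\le2pt\,(b+t).
\end{equation}
Both sides are right continuous in $\tau$, so this holds for every $\tau$.

Take $\tau=2$. Since $\ell\le1/3$, the value $q=0.33$ violates the inequality in
\eqref{eq:q}: the left side exceeds $0.281$, and the right side is below $0.2756$.
Thus $Q<0.33$, and $G<0.525$ by \eqref{eq:Glim}. From \eqref{eq:facts} we get
$2pb\le4p^2-1.9$. In particular $p^2>z^2$, so $t>0$ by \eqref{eq:t}. Now
\[
4t(p^2-z^2)-4t^2\le(p^2-z^2)^2\le t\,(4p^2-1.9)+2t^2 .
\]
Hence $6t\ge1.9-4z^2$, and $t^2\ge0.1-z^2/2$. It follows that
\[
\gamma^2-t^2\le0.9-z^2/2\le0.3\,(2+\gamma^2)<(2+\gamma)\ell .
\]
In view of \eqref{eq:smallthr}, the upper bound is proved.

\medskip\noindent\emph{Step 5: sharpness.}
Fix $m\ge2$ and $n$. Return to the model \eqref{eq:model} with $A=ae_1e_1'$, and
let $a\to\infty$ with $Z$ fixed. Let $Z_0$ be $Z$ with its first row and column set
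to zero. With a suitable choice of sign, $u_1=e_1+O(1/a)$ and $v_1=e_1+O(1/a)$, so
\[
\sum_{j\ge2}d_ju_jv_j'=(I-u_1u_1')Y(I-v_1v_1')\to Z_0 .
\]
The loss of the invariant scheme $d_1u_1v_1'$ tends to $\|Z-Z_0\|_F^2$, and is at
most $4\|Z\|_F^2$. Therefore $\limsup_aR_*(A)\le(m+n-1)/N<2$.

On the other hand, $g^S_\lambda(Y)-A=Z-\sum_j\min\{d_j,\lambda\}u_jv_j'$. Uniformly
for bounded $\lambda$, its squared norm tends to
\[
\|Z-Z_0\|_F^2-Z_{11}^2+(\lambda-Z_{11})^2+\sum_j(\sigma_j(Z_0)-\lambda)_+^2 .
\]
It is also at least $(\min\{d_1,\lambda\}-\sigma_1(Z))_+^2$, so large $\lambda$ can
be ignored. By Fatou's lemma, $\liminf_aR_S(A)$ is at least the expected infimum
over $\lambda$ of the last display.

Now let $m\to\infty$. In probability, $\|Z-Z_0\|_F^2\to2$ and $Z_{11}\to0$. Also
$\sigma_r(Z_0)-\lambda_+\to0$ for each fixed $r$ by Theorem~\ref{thm:A}, where parts
(a,b) suffice along subsequences with $m/n\to0$. Since
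\[
\min_\lambda\{\lambda^2+r(\lambda_+-\lambda)_+^2\}=\lambda_+^2\,r/(r+1)
\]
and $r$ is arbitrary, a sufficiently large $a=a(m,n)$ gives
$R_S(A)/R_*(A)\ge(2+\lambda_+^2)/2-o(1)=2+\gamma-o(1)$.
\end{proof}

\section{Hard Thresholding}\label{sec:hard}

Theorem~\ref{thm:soft} says that the fixed rank model already contains the worst
case for soft thresholding. This is false for hard thresholding. In the square
fixed rank model, a singular value $a\le1$ of the signal contributes $a^2$ to both
$R_*$ and $R_H$ in the limit. A singular value $a>1$ contributes $2-a^{-2}$ and
$\min\{a^2,2+3a^{-2}\}$, respectively \citep{GD14,GD17}. The ratio is at most
$9/5$, with equality at $a=\sqrt3$.

\begin{thm}\label{thm:hard}
As $n\to\infty$, uniformly in $m\le n$ and $A\ne0$,
\[
R_H(A)\le(4.4+o(1))\,R_*(A).
\]
For the $n\times n$ identity matrix,
\[
\liminf_{n\to\infty}\frac{R_H(I)}{R_*(I)}
\ge\Big(\frac53-\frac{9\sqrt3}{4\pi}\Big)^{-1}=2.346\ldots
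\]
\end{thm}

\begin{proof}
The second claim is proved in the Appendix. For the first, Step~1 above covers
$\|A\|_F\le1$. For larger signals, pass to a limit as in Step~2. If $\ell\ge1/4.4$,
take $\lambda=0$. Otherwise take $\tau=2$. The value $q=1/5$ violates the
inequality in \eqref{eq:q}, so $Q(\nu)<1/5$. By Proposition~\ref{prop:conc} and
\eqref{eq:facts}, $G(\nu_Y)\ge\frac74Q(\nu_Y)$ except with exponentially small
probability. Proposition~\ref{prop:G} then shows that $x=\limsup\E Q(\nu_Y)/L$ is
finite and satisfies $\frac{49}{16}x^2\le2x+\frac12$. Hence $x<0.85$.

Since the $\xi_j$ are ordered, keeping exactly the components in $T$ is hard
thresholding with a data dependent threshold. By Proposition~\ref{prop:bayes}(b),
\[
R_H(A)/N\le L+\E\av{\xi^21_B+w^21_T}.
\]
We have $|w_j|\le\E[\sigma_1(Z)\mid Y]$ and $\lambda_+\le2$. By
Theorem~\ref{thm:A}(a,b) and Jensen's inequality, the last expectation is at most
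$(4+\eps)\,\E Q(\nu_Y)+o(L)$ for every $\eps>0$. The claim follows, as
$1+4\cdot0.85=4.4$.
\end{proof}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:conc}}

Call a sequence of random variables $X$ \emph{concentrated} if it is bounded in
$L^2$ and $\PP(|X-\E X|>\eps)$ is exponentially small in $N$ for each $\eps>0$. In
that case $\E(|X-\E X|-\eps)_+$ is exponentially small. By the inequalities of
Jensen and Markov, $\E[X\mid Y]$ is then concentrated as well. Applied to
$\sigma_1(Z)$, this shows that $\max_j|w_j|\le4$ except with exponentially small
probability.

Let $f$ be bounded and Lipschitz. By the inequality
$\sum_j(\sigma_j(M)-\sigma_j(\tilde M))^2\le\|M-\tilde M\|_F^2$ of \citet{Mirsky},
$\av{f(d)}$ is an $O(1/N)$-Lipschitz function of $W$. Its conditional law given
$\mathbf A$ does not depend on $\mathbf A$, so it is concentrated.

Suppose in addition that $f(0)=0$, and put $F(Y)=\sum_jf(d_j)u_jv_j'$. The map $F$
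is Lipschitz in the Frobenius norm, with the same constant as $f$. This is the
standard fact for symmetric matrices, applied to the odd extension of $f$ and the
symmetric dilation of $Y$. On the set $\{\sigma_1(Z)\le3\}$, the variable
\begin{equation}\label{eq:Xi}
\Xi_f=N^{-1}\operatorname{tr}(F(Y)'Z)
\end{equation}
is therefore bounded and $O(1/N)$-Lipschitz in $W$. Its conditional law also does
not depend on $\mathbf A$. Applying Theorem~\ref{thm:A}(a) to a bounded Lipschitz
extension shows that $\Xi_f$ is concentrated. Hence so is
$\av{f(d)w}=\E[\Xi_f\mid Y]$.

Next we show that short intervals contain few singular values. Fix
$\theta\in(0,1/10)$ and $t\ge0$, and apply Proposition~\ref{prop:stein} to
$h=\min\{1,(d-t)_+/(3\theta)\}$. Here $\E\av{hw}\le1$, $\partial h\ge0$ and
$Dh\ge0$. Moreover $Dh\ge1/(6\theta)$ when both singular values lie in
$[t,t+3\theta]$. Thus
\[
N^{-1}\E\,\#\{j\ge1:d_j\in[t,t+3\theta]\}\le\sqrt{6\theta+1/N}.
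\]
The indicator of an interval of length $\theta$ has a Lipschitz majorant, bounded
by one, that is supported in an interval of length $3\theta$. So any fixed interval
of length $\theta$ contains at most $3N\sqrt\theta$ singular values, except with
exponentially small probability.

Fix $a>0$, and let
\[
M=N^{-1}\sum_{j\ge1}(\xi_j-a)1(\xi_j\le a)=\av{\min\{\xi,a\}}-am/N .
\]
For $t\in\{\theta,2\theta,\dots\}$ with $t\le a+4$, let $f_t$ be the trapezoid
function that equals $1$ on $[\theta,t]$ and vanishes outside $(0,t+\theta)$. Each
variable
\[
M_t=\av{f_t(d)(\xi-a)}=\av{f_t(d)(d-a)}-\av{f_t(d)w}
\]
is concentrated, and $M_t\ge M$.

Suppose that $\max_j|w_j|\le4$. Since the $\xi_j$ are ordered, there is a
$d_*\le a+4$ such that $\xi_j\le a$ exactly when $d_j\le d_*$. For a suitable $t$,
the functions $f_t(d)$ and $1(d\le d_*)$ agree outside
$[0,\theta]\cup[t,t+\theta]$. On that set $|\xi-a|\le a+9$. Consequently
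\[
0\le\min_tM_t-M\le6(a+9)\sqrt\theta
\]
except with exponentially small probability. As $\theta$ is arbitrary,
$\av{\min\{\xi,a\}}$ is concentrated.

The constants and the functions $\min\{\cdot,a\}$ span a dense subspace of
$C[0,\infty]$. It remains to choose a subsequence along which $\E\nu_Y$ converges
weakly, and to let $\nu$ be the limit. \qed

\subsection*{Proof of the Lower Bound in Theorem~\ref{thm:hard}}

Let $m=n$ and $A=I$. By \citet{DoS}, the empirical distribution of the singular
values of $Y$ converges to a law $\mu$. The Cauchy transform $\mathcal G$ of the
symmetrization of $\mu$ satisfies $\mathcal G(x)=\zeta/(\zeta^2-1)$, where
$\zeta=x-\mathcal G(x)$. This symmetrization is the free convolution of the
semicircle law with the uniform law on $\{-1,1\}$. By \citet{Biane}, $\mathcal G$
extends continuously to the real line. The interior of the support is parametrized
by the curve $\frac12(|\zeta-1|^{-2}+|\zeta+1|^{-2})=1$ in the upper half plane,
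apart from the point $x=0$.

On this curve put $t=|\zeta|^2\in(0,3)$, and let
$J(x)=2\operatorname{Re}\mathcal G(x)$. The cubic $\zeta^3-x\zeta^2+x=0$ has roots
$\zeta$, $\bar\zeta$ and $-x/t$. Comparing coefficients gives, for $x>0$,
\[
x^2=\frac{t^3}{1+t},\qquad J(x)=x\Big(1-\frac1t\Big),\qquad
\frac{d\mu}{dx}=\frac{\sqrt{t(3-t)}}\pi .
\]
Let $f$ be smooth, odd and compactly supported. By Proposition~\ref{prop:stein} and
the concentration of \eqref{eq:Xi}, in mean and in probability,
\begin{equation}\label{eq:Xilim}
\Xi_f\to\iint\frac{xf(x)-yf(y)}{x^2-y^2}\,d\mu(x)\,d\mu(y)=\int fJ\,d\mu .
\end{equation}
The equality in \eqref{eq:Xilim} gives $\int xJ\,d\mu=1$. Also
$\int x^2\,d\mu=\lim\E\|Y\|_F^2/n=2$.

The risk of the scheme $Y-F(Y)$, divided by $n$, tends to
$1-2\int fJ\,d\mu+\int f^2\,d\mu$. Letting $f\to J$ in $L^2(\mu)$, we get
\[
\limsup\frac{R_*(I)}n\le\int(x-J)J\,d\mu
=\frac1{2\pi}\int_0^3\frac{t^2(t-1)(2t+3)\sqrt{3-t}}{(1+t)^{5/2}}\,dt .
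\]
With $t=4u-1$ and $u=\cos^2\theta$, the right side becomes
\[
\frac1{4\pi}\int_0^{\pi/3}\Big(-512u^3+960u^2-544u+92+\frac6u-\frac2{u^2}\Big)d\theta
=\frac53-\frac{9\sqrt3}{4\pi}.
\]

The loss of hard thresholding, divided by $n$, equals
\[
n^{-1}\|Z\|_F^2+n^{-1}\sum_{d_j<\lambda}d_j\,(d_j-2u_j'Zv_j).
\]
Now $|u_j'Zv_j|\le\sigma_1(Z)$, $d_j\le1+\sigma_1(Z)$, and $\mu$ has no atoms. So
we may approximate the indicators $1(d<\lambda)$ by finitely many smooth functions
and use \eqref{eq:Xilim}. The display converges in probability, uniformly in
$\lambda$, to
\[
1+\int_0^\lambda x\,(x-2J)\,d\mu .
\]
The integrand $x^2(2/t-1)$ is first positive and then negative, and its total
integral is zero. The limit is therefore at least $1$ for every $\lambda$. By
Fatou's lemma $\liminf R_H(I)/n\ge1$, which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Biane(1997)]{Biane}
Biane, P. (1997). On the free convolution with a semi-circular distribution.
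\emph{Indiana Univ. Math. J.} \textbf{46}.

\bibitem[Brown(1971)]{Brown}
Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble
boundary value problems. \emph{Ann. Math. Statist.} \textbf{42}.

\bibitem[Bun et~al.(2016)]{BABP}
Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant
estimator for general noisy matrices. \emph{IEEE Trans. Inform. Theory} \textbf{62}.

\bibitem[Bunea et~al.(2011)]{BSW}
Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank
estimators of high-dimensional matrices. \emph{Ann. Statist.} \textbf{39}.

\bibitem[Cand\`es et~al.(2013)]{CST}
Cand\`es, E., Sing-Long, C. and Trzasko, J. (2013). Unbiased risk estimates for
singular value thresholding and spectral estimators.
\emph{IEEE Trans. Signal Process.} \textbf{61}.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and
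Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.

\bibitem[Donoho and Gavish(2014)]{DG}
Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular
value thresholding. \emph{Ann. Statist.} \textbf{42}, 2413--2440.

\bibitem[Donoho et~al.(1990)]{DLM}
Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles,
and implications. \emph{Ann. Statist.} \textbf{18}.

\bibitem[Dozier and Silverstein(2007)]{DoS}
Dozier, R. B. and Silverstein, J. W. (2007). On the empirical distribution of
eigenvalues of large dimensional information-plus-noise-type matrices.
\emph{J. Multivariate Anal.} \textbf{98}.

\bibitem[Gavish and Donoho(2014)]{GD14}
Gavish, M. and Donoho, D. (2014). The optimal hard threshold for singular values
is $4/\sqrt3$. \emph{IEEE Trans. Inform. Theory} \textbf{60}.

\bibitem[Gavish and Donoho(2017)]{GD17}
Gavish, M. and Donoho, D. (2017). Optimal shrinkage of singular values.
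\emph{IEEE Trans. Inform. Theory} \textbf{63}.

\bibitem[Koltchinskii et~al.(2011)]{KLT}
Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization
and optimal rates for noisy low-rank matrix completion.
\emph{Ann. Statist.} \textbf{39}.

\bibitem[Mar\v{c}enko and Pastur(1967)]{MP}
Mar\v{c}enko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some
sets of random matrices. \emph{Math. USSR-Sb.} \textbf{1}.

\bibitem[Mirsky(1960)]{Mirsky}
Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms.
\emph{Quart. J. Math.} \textbf{11}.

\bibitem[Nadakuditi(2014)]{Nad}
Nadakuditi, R. R. (2014). OptShrink: an algorithm for improved low-rank signal
matrix denoising by optimal, data-driven singular value shrinkage.
\emph{IEEE Trans. Inform. Theory} \textbf{60}.

\bibitem[Pourkamali and Macris(2024)]{PM}
Pourkamali, F. and Macris, N. (2024). Rectangular rotational invariant estimator
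for high-rank matrix estimation. arXiv:2403.04615.

\bibitem[Shabalin and Nobel(2010)]{SN}
Shabalin, A. and Nobel, A. (2010). Reconstruction of a low-rank matrix in the
presence of Gaussian noise. arXiv:1007.4148.

\bibitem[Stein(1974)]{Stein}
Stein, C. (1974). Estimation of the mean of a multivariate normal distribution.
In \emph{Proceedings of the Prague Symposium on Asymptotic Statistics}.

\bibitem[Troiani et~al.(2022)]{Tro}
Troiani, E., Erba, V., Krzakala, F., Maillard, A. and Zdeborov\'a, L. (2022).
Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.

\end{thebibliography}
\end{document}
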